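\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\risk}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Minimax Rate of Forecasting Many Time Series without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forecasting models are routinely trained on many time series at once, but their general guarantees either assume mixing or count only a small part of the data. We determine the minimax excess risk of forecasting $m$ independent stationary series of length $T$, with no mixing assumption and no well-specified model. For every binary class of VC dimension $d$, it is $\sqrt{d/(mT)}+D/m$ up to universal constants, for all $T$ and all sufficiently large $m$. Here $D\le d$ is the number of independent linear orders that the class contains. For every $m$, the limit as $T\to\infty$ is exactly $\min(m,D)/(2m)$. We also treat real-valued classes and non-stationary series, and show that local models, sequence-to-sequence models and pooled empirical risk minimization are all suboptimal.
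\end{abstract}

\section{Introduction}

Retailers, power grids and web services forecast thousands of time series at once. We consider the basic form of this task. After observing $m$ series for $T$ steps, one must predict the next value of each about as well as the best hypothesis in a class $\cH$.

There are three common ways to use the data. A \emph{local} model is fitted to each series separately. A \emph{sequence-to-sequence} model treats each series as one training example. A \emph{hybrid} model, also called a global model \cite{MH}, is fitted to all $mT$ examples. Kuznetsov and Mariet \cite{KM} gave generalization bounds for the three approaches and asked when each should be preferred. Their complexity terms decay like $1/\sqrt T$, like $1/\sqrt m$, and like the smaller of the two. None reaches the rate $1/\sqrt{mT}$ of $mT$ independent examples.

Other analyses obtain more from long series, at a price. Blocking arguments \cite{Yu} need mixing and divide the sample size by the mixing time. Sequential complexities \cite{RST,KMo} need no mixing, but for binary classes they are governed in the worst case by the Littlestone dimension \cite{ABDMNY,DT}. That dimension is infinite already for one threshold, and hence for the decision trees that have led forecasting competitions \cite{M5}. For many independent trajectories, rates in $mT$ are known for least squares under distributional conditions \cite{TFS,ZTPM} and for smooth well-specified likelihoods \cite{SZZMT}. Voitovych et al.\ \cite{VSGR} show that VC classes can be learned under general dependence if the learner has a simulator of the input process. These results leave two questions open:
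\begin{itemize}
\item How well can $m$ series of length $T$ be forecast when nothing is assumed about mixing and the model may be wrong?
\item Which property of $\cH$ decides the answer, and do the usual approaches attain it?
\end{itemize}

We answer both questions for independent stationary series. For every binary class, the minimax excess risk satisfies
\[
\risk(m,T)\asymp\sqrt{\frac d{mT}}+\frac Dm\qquad\text{for all $T\ge1$ and $m\ge m_0(\cH)$},
\]
with universal constants. Here $d$ is the VC dimension and $D\le d$ is the \emph{order dimension}, the number of thresholds that $\cH$ can move independently. The first term is the rate for $mT$ i.i.d.\ examples. The whole cost of arbitrary temporal dependence is therefore the second term. Its constant is exact in the limit: $\risk(m,T)\to\min(m,D)/(2m)$ as $T\to\infty$, for every $m$. When $D$ is comparable to $d$, as for halfspaces, the rate holds for all $m\ge d$.

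The order dimension is a version of Shelah's independent orders \cite{Shelah,GH}, which to our knowledge have not been linked to learning rates before. Our main tool is a compression theorem: when $m$ sequences are labeled by one hypothesis, all but $D$ of the label sequences have a very short description that can be decoded online.

\begin{table}[t]
\caption{Worst-case excess risk on independent stationary series, for a binary class with $D\ge1$ and large $m$.}
\label{tab}
\centering\small
\begin{tabular}{lll}
\toprule
\textsc{Forecaster}&\textsc{Labeled data used}&\textsc{Excess risk}\\
\midrule
Best local&one series&$1/2$\\
Best sequence-to-sequence&one example per series&$\Theta(\sqrt{d/m})$\\
Pooled empirical risk minimizer&all&$\Omega(1/\sqrt m)$ for odd $T$\\
Optimal&all&$\Theta(\sqrt{d/(mT)}+D/m)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setup} defines the problem. Section~\ref{sec:tools} introduces the order dimension and the compression theorem. Section~\ref{sec:main} states the minimax bounds. Section~\ref{sec:comp} gives the comparison summarized in Table~\ref{tab}, and Section~\ref{sec:hybrid} gives a generalization bound for hybrid models on non-stationary series. All proofs are in the appendices.

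\section{Forecasting from many series}
\label{sec:setup}

Let $\cX$ be a set of inputs and $\cY$ a set of labels with $\{0,1\}\subseteq\cY\subseteq[0,1]$. To avoid measurability questions, we take both sets to be countable. The $i$-th series is $Z_t(i)=(X_t(i),Y_t(i))$, $t\ge1$. The input $X_t(i)$ may contain past values of the series as well as other features. We write $Z_a^b(i)=(Z_a(i),\dots,Z_b(i))$ and $[n]=\{1,\dots,n\}$.

A forecaster observes $Z_1^T(i)$ and $X_{T+1}(i)$ for all $i\in[m]$, and returns $\hat y_1,\dots,\hat y_m\in[0,1]$. Its excess risk with respect to a nonempty class $\cH\subseteq[0,1]^{\cX}$ is
\begin{equation}\label{eq:risk}
\frac1m\sum_{i=1}^m\E\,\ell(\hat y_i,Y_{T+1}(i))-\inf_{h\in\cH}\frac1m\sum_{i=1}^m\E\,\ell\big(h(X_{T+1}(i)),Y_{T+1}(i)\big).
\end{equation}
Unless stated otherwise, $\ell(a,y)=|a-y|$. We call $\cH$ \emph{binary} if $\cH\subseteq\{0,1\}^{\cX}$, and then take $\cY=\{0,1\}$. In that case $\ell$ is the error probability of a randomized guess.

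\begin{defn}[Minimax excess risk]
$\risk(m,T)$ is the infimum over forecasters of the supremum of \eqref{eq:risk} over all collections of $m$ independent, strictly stationary series.
\end{defn}

The series may have different laws, and need not be mixing or ergodic.

We study $\risk$ through a game on individual sequences. An $m\times T$ \emph{panel} has $m$ rows, each a sequence of $T$ labeled points $(x_t(i),y_t(i))$. It is \emph{realizable} if one $h\in\cH$ produces all its labels. The \emph{view} of entry $(i,t)$ consists of the other rows, the first $t-1$ entries of row $i$, and the input $x_t(i)$. A \emph{strategy} is a family of maps $A_{i,t}$ from views to $[0,1]$. Let $V(m,T)$ be the least $v$ such that some strategy has, on every panel, total loss at most $v$ above that of every $h\in\cH$.

Throughout, $c$ and $C$ are positive universal constants, and $C_\cH$ is a constant that depends only on $\cH$.

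\section{Independent orders and causal compression}
\label{sec:tools}

\subsection{Order dimension}

A single series can defeat every forecaster by running a binary search for an unknown threshold. The following quantity counts how many such searches a class can support at once.

\begin{defn}[Order dimension]
A binary class $\cH$ has \emph{$n$ independent orders of length $k$} if there are points $x_{i,b}$, for $i\in[n]$ and $b\in[k]$, and hypotheses $h_a\in\cH$, for $a\in\{0,\dots,k\}^n$, with
\[
h_a(x_{i,b})=\one[b\le a_i]\qquad\text{for all }a,i,b.
\]
The \emph{order dimension} $D$ is the supremum of all $n\ge0$ such that $\cH$ has $n$ independent orders of every length.
\end{defn}

In model theory these configurations are called IRD-patterns \cite[Def.~III.7.1]{Shelah}, \cite[Def.~1.22]{GH}. Here they are restricted to the single relation $h(x)=1$.

\begin{prop}\label{prop:basic}
Let $\cH$ be binary, with VC dimension $d$.
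\begin{enumerate}
\item[(a)] $D\le d$. Moreover, $D=\infty$ if and only if $d=\infty$, and $D=0$ if and only if the Littlestone dimension is finite.
\item[(b)] If $\cH$ induces $O(N^r)$ patterns on any $N$ points, then $D\le r$.
\item[(c)] Halfspaces in $\mathbb Q^p$ have $D=p=d-1$. Decision trees on $\mathbb Q^p$ with $s\ge1$ axis-parallel splits have $D=s$ for every $p$, while $d\ge\lfloor\log_2p\rfloor$.
\end{enumerate}
\end{prop}

For real-valued classes, we weight each order by the size of its jump.

\begin{defn}[Total margin]
A class $\cH\subseteq[0,1]^{\cX}$ \emph{attains margins} $\gamma_1,\dots,\gamma_n>0$ if there are levels $c_1,\dots,c_n$ with the following property. For every $k$ there are points $x_{i,b}$ and hypotheses $h_a$, indexed as above, with
\[
h_a(x_{i,b})\ge c_i+\gamma_i\ \text{ for }b\le a_i,\qquad h_a(x_{i,b})\le c_i\ \text{ for }b>a_i.
\]
We write $\Gamma_m$ for the supremum of $\gamma_1+\dots+\gamma_n$ over all attained margins with $0\le n\le m$.
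\end{defn}

For a binary class, $\Gamma_m=\min(m,D)$.

\subsection{Causal compression}

An \emph{expert} is a map from finite input sequences to $[0,1]$. At time $t$ it outputs its value on $(x_1,\dots,x_t)$, so it sees no labels and no future inputs. A \emph{code of size $N$} gives each row of a panel a list of at most $N$ experts, chosen using only the inputs of the other rows.

\begin{theorem}\label{thm:comp}
Let $\cH$ be binary with $D<\infty$. For all $m$ and $T$ there is a code of size $\exp(C_\cH\log^2(emT))$ with the following property. In every realizable $m\times T$ panel, all but at most $D$ rows have their labels reproduced exactly by an expert on their list. The list of a row depends neither on its index nor on the order of the other rows.
\end{theorem}

For $D=0$, such lists come from the online Sauer lemma of Ben-David, P\'al and Shalev-Shwartz \cite{BPS}. For $D\ge1$, a single row can require $2^T$ experts. The theorem confines this difficulty to $D$ rows, however large the panel is.

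The proof has two steps. First, consider $D+1$ rows of a fixed large length. If every label were nearly a fair coin given its view, resampling the rows would produce $D+1$ independent orders. So some strategy beats random guessing on such panels. Second, given long rows, we let each row choose the subsequence on which this strategy does worst. At a Nash equilibrium of this game, one row is predicted better than chance on \emph{every} subsequence. That row can then be learned with a bounded number of mistakes.

\section{Minimax bounds}
\label{sec:main}

We can now state our main results.

\begin{theorem}\label{thm:main}
Let $\cH$ be binary with VC dimension $1\le d<\infty$ and order dimension $D$. For all $m,T\ge1$,
\begin{equation}\label{eq:all}
c\min\Big\{1,\sqrt{\frac d{mT}}+\frac Dm\Big\}\le\risk(m,T)\le C\Big(\sqrt{\frac d{mT}}+\frac dm\Big).
\end{equation}
Moreover, there is $m_0(\cH)$ such that for all $m\ge m_0(\cH)$ and all $T\ge1$,
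\begin{equation}\label{eq:sharp}
\risk(m,T)\le C\Big(\sqrt{\frac d{mT}}+\frac Dm\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:limit}
For every binary class and every $m\ge1$,
\[
\lim_{T\to\infty}\risk(m,T)=\inf_{T\ge1}\risk(m,T)=\frac{\min(m,D)}{2m}.
\]
\end{theorem}

Thus, for large $m$, dependent observations are as useful as independent ones until $T$ reaches order $md/D^2$. Beyond that point, more history improves the risk by at most a constant factor.

The threshold $m_0$ must depend on the class. Thresholds on $2^N-1$ points have $d=1$ and $D=0$. Yet the construction in Appendix~\ref{app:lower} gives $\risk(m,T)\ge(1-T/N)/(2m)$, which is much larger than $1/\sqrt{mT}$ when $m\ll T\ll N$.

\subsection{Real-valued time series}

Recall that the pseudo-dimension of $\cH$ is the VC dimension of the functions $(x,r)\mapsto\one[h(x)\ge r]$.

\begin{theorem}\label{thm:real}
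For every class $\cH\subseteq[0,1]^{\cX}$ and every $m$,
\[
\frac{\Gamma_m}{2m}\le\inf_{T\ge1}\risk(m,T)\le\limsup_{T\to\infty}\risk(m,T)\le\frac{\Gamma_m}m.
\]
If the pseudo-dimension is at most $d$, with $d\ge1$, then $\risk(m,T)\le C(\sqrt{d/(mT)}+d/m)$ for all $m$ and $T$. Both upper bounds hold for any loss with values in $[0,1]$ that is convex and $1$-Lipschitz in the prediction.
\end{theorem}

This covers quantile losses and, after scaling, the squared loss.

\subsection{Correlated and non-stationary time series}

Following \cite{KM}, we handle correlations by splitting the series into collections $I_1,\dots,I_\kappa$ that partition $[m]$. Let $W_i$ denote the first $T$ observations of the other series in the collection of $i$, and set
\[
\theta=\frac1{mT}\sum_{i=1}^m\sum_{t=1}^T d_{\mathrm{TV}}\Big(\mathrm{law}\big(W_i,Z_{T+2-t}^{T+1}(i)\big),\ \mathrm{law}\big(W_i,Z_1^t(i)\big)\Big).
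\]

\begin{prop}\label{prop:corr}
Let $\cH$ have pseudo-dimension at most $d$, with $d\ge1$. For each partition there is a forecaster whose excess risk, under any joint law of the series, is at most
\[
C\Big(\sqrt{\frac{\kappa d}{mT}}+\frac{\kappa d}m\Big)+2\theta.
\]
\end{prop}

We have $\theta=0$ if the series are stationary and independent within each collection, whatever the dependence between collections. In that case the effective number of series is $m/\kappa$. This cannot be improved, since the collections may be copies of one another.

\section{Comparison to local and sequence-to-sequence models}
\label{sec:comp}

Call a forecaster \emph{local} if $\hat y_i$ depends only on series $i$. Call it \emph{sequence-to-sequence} if it uses only the examples $Z_T(1),\dots,Z_T(m)$ and the test inputs. The \emph{pooled empirical risk minimizer} predicts with a hypothesis of least total loss on all $mT$ examples.

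\begin{prop}\label{prop:compare}
Let $\cH$ be binary with $1\le d<\infty$. Consider the worst-case excess risk over independent stationary series.
\begin{enumerate}
\item[(a)] Its infimum over local forecasters is $\risk(1,T)$. This equals $1/2$ if $D\ge1$.
\item[(b)] Its infimum over sequence-to-sequence forecasters is $\Theta(\min\{1,\sqrt{d/m}\})$.
\item[(c)] For the pooled empirical risk minimizer and odd $T$, it is at least $1/\sqrt{8m}$.
\end{enumerate}
\end{prop}

For a fixed class and $T\ge m$, the optimal risk is $O(1/m)$. This is the square of the best sequence-to-sequence risk. Part (c) shows that pooling alone does not achieve it. Our forecaster trains on other series and then continues learning online on a recent window of the series to be predicted. Its prediction rule therefore varies from series to series, although the benchmark is a single hypothesis.

These comparisons use the common benchmark \eqref{eq:risk}. A local model may also gain from fitting a different hypothesis to each series, which is a question of approximation error.

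\section{Hybrid models}
\label{sec:hybrid}

The same analysis gives a generalization bound that needs no stationarity. Define the conditional risks, the empirical risk and the discrepancy by
\begin{gather*}
\cL_t(h)=\frac1m\sum_{i=1}^m\E\big[\ell(h(X_t(i)),Y_t(i))\mid Z_1^{t-1}(i),X_t(i)\big],\\
\widehat\cL(h)=\frac1{mT}\sum_{i=1}^m\sum_{t=1}^T\ell(h(X_t(i)),Y_t(i)),\qquad
\Delta=\sup_{h\in\cH}\Big[\cL_{T+1}(h)-\frac1T\sum_{t=1}^T\cL_t(h)\Big].
\end{gather*}

\begin{theorem}\label{thm:hybrid}
Let $\cH$ be binary with $1\le d<\infty$, and let the series be independent but otherwise arbitrary. For $\delta\in(0,1)$, with probability at least $1-\delta$, every $h\in\cH$ satisfies
\[
\cL_{T+1}(h)\le\widehat\cL(h)+\Delta+C\sqrt{\frac{d+\log(1/\delta)}{mT}}+C\,\frac{d+\log(1/\delta)}m.
\]
For $m\ge m_0(\cH)$, the $d$ in the last term can be replaced by $D$.
\end{theorem}

When the inputs are windows of past values, $\Delta$ is at most each of the two discrepancy terms of \cite[Theorem~6.1]{KM}, because its supremum is taken outside both averages. The minimum of a $1/\sqrt m$ term and a $1/\sqrt T$ term in that theorem is replaced by their product, plus a term of order $1/m$.

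The improvement needs independence of the series. Conditional independence given the common past, which is what the mixing coefficients of \cite{KM} measure, is not enough. To see this, let $D\ge1$ and let all labels be independent fair coins. At each time, give all series the same input, namely the next query of a binary search whose answers are the majorities of the $m$ labels. All conditional risks equal $1/2$, so $\Delta=0$. But some hypothesis agrees with every majority. By Khintchine's inequality, its expected generalization gap is at least $1/\sqrt{8m}$ for every $T$.

\section{Conclusion}

Two integers determine the minimax rate of forecasting many independent stationary series with a binary class. The VC dimension gives the rate of $mT$ independent examples. The order dimension gives the number of series that remain unpredictable however long they are observed.

Several questions remain. For $D\ge1$, our threshold $m_0(\cH)$ comes from Ramsey's theorem and is very large. Below it we have only \eqref{eq:all}, which is tight when $D$ is comparable to $d$ or when $m\ge dT$. The forecaster of Theorem~\ref{thm:main} comes from a minimax argument, and we do not give an efficient implementation. For real-valued classes, we determine the long-history risk only within a factor of two.

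\appendix

\section{Standard tools}

Besides the theorems of Ramsey and Nash and the Hoeffding--Azuma inequality, we use the following results.

\begin{itemize}
\item \emph{Sauer's lemma.} A class of VC dimension at most $d$ induces at most $(N+1)^d$ patterns on $N$ points, and at most $(eN/d)^d$ if $N\ge d$.

\item \emph{One-inclusion rule} \cite{HLW}. For such a class there is a rule mapping $n$ labeled points to a function $\cX\to\{0,1\}$, with the following guarantee. If $n+1$ labeled points are exchangeable and realizable, the rule trained on the first $n$ errs on the last with probability at most $2d/(n+1)$.

\item \emph{Littlestone dimension.} If this dimension $L$ is finite, some deterministic online learner makes at most $L$ mistakes on every realizable sequence, and $d\le L$ \cite{Lit}. It is infinite exactly when the class has one order of every length \cite{Shelah,ALMM}.

\item \emph{Exponential weights} \cite[Theorem~2.2]{CBL}. For a convex loss with values in $[0,1]$, one can predict online for $T$ steps with total loss within $\sqrt{(T/2)\log N}$ of the best of $N$ experts.

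\item \emph{Minimax principle.} Let $(F_\omega)$ be continuous convex functions on the set of strategies, which is compact and convex in the product topology. Suppose that for every finitely supported distribution of $\omega$, some strategy has $\E F_\omega\le v$. Then one strategy has $F_\omega\le v$ for all $\omega$. This is the minimax theorem for finitely many $\omega$, followed by compactness.

\item \emph{Talagrand's inequality} \cite[Theorem~1.1]{KR}. Let $S_1,\dots,S_m$ be independent centered processes on a countable set, with $|S_i(h)|\le b$ and $\sum_i\operatorname{Var}S_i(h)\le\sigma^2$ for all $h$. Then $\Phi=\sup_h\sum_iS_i(h)$ satisfies
\[
\Pr(\Phi\ge\E\Phi+x)\le\exp\Big(-\frac{x^2}{2\sigma^2+4b\,\E\Phi+3bx}\Big)\qquad(x>0).
\]
\end{itemize}

\section{Order dimension and compression}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Having $n$ independent orders of length $1$ means shattering $n$ points. Conversely, $nk$ shattered points carry $n$ independent orders of length $k$. Together with the fact on the Littlestone dimension quoted above, this proves (a). For (b), note that $n$ independent orders of length $k$ give $(k+1)^n$ patterns on $nk$ points.

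Halfspaces induce $O(N^p)$ patterns and trees $O(N^s)$, which gives the upper bounds on $D$ in (c). For halfspaces, take $x_{i,b}=be_i$ and $h_a(x)=\one[\sum_ix_i/(a_i+\frac12)\le1]$. For trees, take $s$ consecutive blocks of $k$ points on an axis, place one split in each block, alternate the labels, and list every second block in reverse. Finally, one split shatters $\lfloor\log_2p\rfloor$ points whose coordinates run through all binary patterns.
\end{proof}

\subsection{A Ramsey lemma}

Let $P_k$ be the ordered graph with vertices $t_1<s_1<\dots<t_k<s_k$ and edges $\{t_a,s_b\}$ for $a\le b$. For ordered graphs $G_1,\dots,G_n$, let $G_1\times\dots\times G_n$ be the following ordered $2n$-uniform hypergraph. Its vertices are those of $G_1,\dots,G_n$, placed one graph after another. Its edges are the unions of one edge from each graph.

Call an ordered $2n$-uniform hypergraph $G$ \emph{forced} if for every $\delta>0$ there are $K$ and $\delta'>0$ with the following property. Whenever events $E_e$, indexed by the $2n$-subsets of $[K]$, all have probability at least $\delta$, some increasing map $\varphi$ from the vertices of $G$ to $[K]$ satisfies
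\[
\Pr\Big(\bigcap_{e\in G}E_{\varphi(e)}\Big)\ge\delta'.
\]

\begin{lemma}\label{lem:ramsey}
For all $n$ and $k$, the $n$-fold product $P_k\times\dots\times P_k$ is forced.
\end{lemma}

The case $n=1$ is closely related to the vanishing of relative Tur\'an densities of ordered graphs \cite[Theorem~1.3]{Bra}. Interval doubling is also used in \cite{LZ}.

\begin{proof}
A single edge is forced, and so is every subhypergraph of a forced hypergraph. Let $G$ have vertex set $Q$, and let $I\subseteq Q$ be an interval. To \emph{double} $I$, replace it by two consecutive copies $I'$ and $I''$, and put a copy of $G$ on each of $(Q\setminus I)\cup I'$ and $(Q\setminus I)\cup I''$.

We claim that doubling preserves being forced. Fix $\delta$, take $K$ and $\delta'$ for $G$, and let $R=\lceil2/\delta'\rceil$. Consider events indexed by the $2n$-subsets of a much larger ground set. Call a $|Q|$-subset good if the events of the copy of $G$ on it intersect with probability at least $\delta'$. Every $K$-set contains a good subset. By Ramsey's theorem, there is a set of size $\max(K,R|Q|)$ whose $|Q|$-subsets are all good.

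Place $Q\setminus I$ and $R$ consecutive copies of $I$ in this set, respecting the order. This gives $R$ intersection events, whose probabilities sum to some $S\ge R\delta'\ge2$. By Cauchy--Schwarz, the probabilities of their intersections over ordered distinct pairs sum to at least $S^2-S\ge R^2\delta'^2/2$. So two of the events intersect with probability at least $\delta'^2/2$, proving the claim.

In $P_k$, double the vertex $s_k$. This adds a last vertex $s^*$ joined to every $t_a$. Then double the interval $\{t_1,\dots,s_k\}$. Its first copy, the second copy of $t_1$, and $s^*$ span a copy of $P_{k+1}$. Doubling an interval in one factor of a product is the same as doubling it in the product. We can therefore start from the single edge $P_1\times\dots\times P_1$ and enlarge one factor at a time.
\end{proof}

\subsection{Short panels}

In the rest of this appendix, hypotheses and labels take values in a finite set $U\subset[0,1]$, and the loss is the absolute loss. For $\alpha,\beta\in U^n$, an \emph{$(\alpha,\beta)$-staircase of length $k$} consists of points $x_{i,b}$ and hypotheses $h_a$, for $a\in\{0,\dots,k\}^n$, with
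\[
h_a(x_{i,b})=\alpha_i\ \text{ for }1\le b\le a_i,\qquad h_a(x_{i,b})=\beta_i\ \text{ for }a_i<b\le k.
\]
If such staircases exist for every $k$, then $\sum_i|\alpha_i-\beta_i|\le\Gamma_n$. To see this, discard the chains with $\alpha_i=\beta_i$ and reverse those with $\alpha_i<\beta_i$. Let
\[
\mathcal B=\Big\{(\alpha,\beta)\in U^n\times U^n:\ \sum_i|\alpha_i-\beta_i|>\Gamma_n\Big\}.
\]
Since $\mathcal B$ is finite, there is a $k$ such that no pair in $\mathcal B$ has a staircase of length $k$.

\paragraph{Resampling.}
Let $P$ be a finitely supported distribution on realizable $n\times K$ panels. Fix a realizing hypothesis for each panel in its support. Let $\mu_{i,s}\in[0,\frac12]$ be the least expected loss with which label $(i,s)$ can be predicted from its view under $P$.

Draw $z^0\sim P$, with entries $(x_s(i),y_s(i))$. For $t\in[K]^n$, construct panels $z^1,\dots,z^n$ as follows. The panel $z^i$ keeps all rows of $z^{i-1}$ other than $i$, and the first $t_i$ entries of row $i$. It redraws the rest from $P$ conditioned on what is kept. Let $h^t$ be the hypothesis of $z^n$. We carry out the constructions for different $t$ independently given $z^0$. Each $z^i$ has law $P$, and
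\begin{equation}\label{eq:prefix}
h^t(x_s(i))=y_s(i)\qquad\text{for }s\le t_i.
\end{equation}

Now let $s\in[K]^n$ satisfy $s_i>t_i$ for all $i$, which we write $t<s$. Let $\mathcal A_i$ be the $\sigma$-field generated by $z^i,\dots,z^n$, the first $s_i-1$ entries of row $i$ of $z^0$, and $x_{s_i}(i)$. Given $z^i,\dots,z^n$, the panel $z^{i-1}$ has law $P$ conditioned on the part kept in step $i$. That part is contained in the view of $(i,s_i)$. Also, row $i$ of $z^{i-1}$ is row $i$ of $z^0$. Hence:
\begin{quote}
$(\ast)$ Given $\mathcal A_i$, the label $y_{s_i}(i)$ has the conditional law that $P$ assigns to label $(i,s_i)$ given its view in $z^{i-1}$.
\end{quote}
Write $\zeta(t,s)=\big((y_{s_i}(i))_{i\le n},\,(h^t(x_{s_i}(i)))_{i\le n}\big)\in U^n\times U^n$.

\begin{lemma}\label{lem:extract}
For every $\delta>0$ there is $K_0=K_0(\cH,n,\delta)$ with the following property. For any $K$ and $P$, and any sets $M_1,\dots,M_n\subseteq[K]$ of size at least $K_0$, there are $t<s$ in $M_1\times\dots\times M_n$ with $\Pr(\zeta(t,s)\in\mathcal B)<\delta$.
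\end{lemma}

\begin{proof}
Suppose not. Identify the first $K_0$ elements of each $M_i$ with $[K_0]$. A subset $e=\{t_1<s_1<\dots<t_n<s_n\}$ of $[K_0]$ then specifies a pair $t<s$. Color $e$ by a pair $(\alpha,\beta)\in\mathcal B$ for which the event $E_e=\{\zeta(t,s)=(\alpha,\beta)\}$ has probability at least $\delta|U|^{-2n}$. For large $K_0$, Ramsey's theorem gives a set, as large as we wish, on which the color is constant.

Apply Lemma~\ref{lem:ramsey} with $k+1$ to this set. In each row $i$ we obtain times $t_{i,1}<s_{i,1}<\dots<t_{i,k+1}<s_{i,k+1}$. We also obtain an outcome at which
\[
\zeta\big((t_{i,a_i})_i,(s_{i,b_i})_i\big)=(\alpha,\beta)\qquad\text{whenever $a_i\le b_i$ for all $i$}.
\]
At this outcome, put $x_{i,b}=x_{s_{i,b}}(i)$. For $a\in\{0,\dots,k\}^n$, put $h_a=h^t$ with $t_i=t_{i,a_i+1}$. Every $x_{i,b}$ has label $\alpha_i$, so \eqref{eq:prefix} gives $h_a(x_{i,b})=\alpha_i$ for $b\le a_i$. For $b>a_i$, the display gives $h_a(x_{i,b})=\beta_i$, on taking $b_j=k+1$ in the other rows. This is a staircase of length $k$, a contradiction.
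\end{proof}

\begin{lemma}\label{lem:short}
In each of the following cases there are $K$ and a strategy with total loss at most $K\rho$ on every realizable $n\times K$ panel.
\begin{enumerate}
\item[(a)] $\cH$ is binary, $n=D+1<\infty$, and $\rho$ is a suitable number strictly below $n/2$.
\item[(b)] $n\ge1$ and $\varepsilon>0$ are arbitrary, and $\rho=\Gamma_n+\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\delta=2^{-n-1}$, $K=K_0(\cH,n,\delta)$ and $\rho=n/2-\delta/K$. If no strategy exists, the minimax principle gives $P$ with $\sum_{i,s}(\frac12-\mu_{i,s})<\delta$.

Fix $t<s$. Let $F_i$ be the event that $h^t(x_{s_j}(j))\ne y_{s_j}(j)$ for all $j\ge i$, with $F_{n+1}$ the sure event. The rows $j>i$ of $z^0$ are rows of $z^i$. So both $F_{i+1}$ and $h^t(x_{s_i}(i))$ are $\mathcal A_i$-measurable. Let $p_i\le\frac12$ be the conditional probability, given $\mathcal A_i$, of the less likely value of $y_{s_i}(i)$. By $(\ast)$, $\E p_i=\mu_{i,s_i}$. Therefore
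\[
\Pr(F_i)\ge\E[p_i\one_{F_{i+1}}]\ge\tfrac12\Pr(F_{i+1})-\big(\tfrac12-\mu_{i,s_i}\big).
\]
Iterating gives $\Pr(F_1)\ge2^{-n}-\delta=\delta$. Since $\Gamma_n=n-1$, the event $F_1$ is $\{\zeta(t,s)\in\mathcal B\}$. This contradicts Lemma~\ref{lem:extract}.

(b) Let $\delta=\varepsilon/(2n)$ and $K\ge K_0(\cH,n,\delta)/\delta$. If no strategy exists, there is $P$ such that the averages $\mu_i=\frac1K\sum_s\mu_{i,s}$ satisfy $\sum_i\mu_i>\Gamma_n+\varepsilon$. The set $M_i=\{s:\mu_{i,s}\ge\mu_i-\delta\}$ has at least $\delta K$ elements. For $t<s$ in $\prod_iM_i$, property $(\ast)$ gives
\[
\E\sum_i\big|h^t(x_{s_i}(i))-y_{s_i}(i)\big|\ge\sum_i\mu_{i,s_i}\ge\Gamma_n+\varepsilon/2.
\]
The sum inside the expectation is at most $n$, so it exceeds $\Gamma_n$ with probability at least $\delta$. This again contradicts Lemma~\ref{lem:extract}.
\end{proof}

\subsection{Long panels}

\begin{lemma}\label{lem:nash}
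Suppose a strategy $A$ has total loss at most $K\rho$ on every realizable $n\times K$ panel, and let $\varepsilon>0$. Then for every $T$ there is a code of size $\exp(B\log^2(eT))$, where $B$ depends only on $n,K,|U|,\varepsilon$, with the following property. For each realizable $n\times T$ panel there are $\rho_1,\dots,\rho_n$, with sum at most $\rho+\varepsilon$, such that for each $i$ some expert on the list of row $i$ is within $\rho_i$ of every label of that row.
\end{lemma}

\begin{proof}
If $T<K$, list all $|U|^T$ label sequences. Otherwise fix a realizable panel and consider the following $n$-player game. Player $i$ chooses a subsequence of row $i$ of length $K$. The choices form a realizable $n\times K$ panel, and player $i$ receives the average loss of $A$ on its $i$-th row. The payoffs lie in $[0,1]$ and always sum to at most $\rho$.

Take a mixed Nash equilibrium, with expected payoffs $v_i$, and put $\rho_i=v_i+\varepsilon/n$. Then $\sum_i\rho_i\le\rho+\varepsilon$. Against the other players' equilibrium strategies, each of the at most $T^K$ choices of player $i$ has expected payoff at most $v_i$.

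Draw $N=\lceil n^2K\varepsilon^{-2}\log(eT)\rceil$ independent profiles of the other players. By Hoeffding's inequality and a union bound, we can fix the draws so that every choice of player $i$ has average payoff at most $\rho_i$ against them. For a sequence $w$ of fewer than $K$ labeled points and an input $x$, let $\bar A(w,x)$ be the average of the $N$ predictions of $A_{i,|w|+1}$, with history $w$, input $x$, and the drawn profiles as the other rows. By convexity, $\bar A$ has average loss at most $\rho_i$ when run on any subsequence of row $i$ of length $K$.

Now scan row $i$, starting with $w$ empty. At time $t$, predict $\bar A(w,x_t(i))$. If the error exceeds $\rho_i$, append the current entry to $w$. The sequence $w$ never reaches length $K$, since it would then be a subsequence with average loss above $\rho_i$.

Record the positions and labels in the $N$ profiles, and the positions and labels in the final $w$. This record and the inputs of the other rows define an expert. It outputs the recorded label at the positions in $w$. At every other time it outputs $\bar A$ applied to the earlier part of $w$ and the current input. This expert is within $\rho_i$ of every label. There are at most $(T|U|+1)^{NnK}$ possible records, and we put the experts of all of them on the list.
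\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Let $n=D+1$. Apply Lemma~\ref{lem:short}(a), and then Lemma~\ref{lem:nash} with $\rho+\varepsilon<n/2$. In every realizable panel with $n$ rows, some $\rho_i$ is below $1/2$. After rounding all experts to $\{0,1\}$, that row is reproduced exactly.

In a panel with $m$ rows, give each row the union of these lists over its $n$ possible positions and all ordered choices of $D$ other rows. This multiplies the size by at most $nm^D$ and has the stated symmetry. Among any $D+1$ rows, one is reproduced exactly. So at most $D$ rows are not.
\end{proof}

\section{A martingale bound for exchangeable rows}

Let $m\ge2$ and $m'=\lfloor m/2\rfloor$. Consider a random realizable $m\times T$ panel with entries $(x_t(j),u_t(j))$ and exchangeable rows. Order the positions $(j,t)$ with $j>m'$ lexicographically.

Let $(\cG_{j,t})$ be a filtration in this order such that the inputs of rows $1,\dots,j-1$, and $x_1(j),\dots,x_t(j)$, are $\cG_{j,t}$-measurable. Let $\xi_{j,t}$ be measurable with respect to all later $\sigma$-fields, with $|\xi_{j,t}|\le2$ and $\E[\xi_{j,t}\mid\cG_{j,t}]=0$. The labels $u$ need not be adapted, and may depend on all the $\xi_{j,t}$. For an array $a$, write
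\[
\ip a=\sum_{j>m'}\sum_t\xi_{j,t}\,a_t(j),\qquad\|a\|^2=\sum_{j>m'}\sum_ta_t(j)^2.
\]

\begin{prop}\label{prop:key}
If $\cH$ has pseudo-dimension at most $d$, with $d\ge1$, then $\E\ip u\le C(\sqrt{dmT}+dT)$. If $\cH$ is also binary and $m\ge m_0(\cH)$, then $\E\ip u\le C(\sqrt{dmT}+DT)$.
\end{prop}

Step 1 below chains covers obtained by running a learner on all labelings of a sample. Such covers appear in \cite{HKLM,WHGS}. Step 3 adapts the subsampling idea of \cite{ABDMNY}.

\begin{proof}
Call $a$ \emph{predictable} if each $a_t(j)$ is $\cG_{j,t}$-measurable. Independent auxiliary variables may be added to every $\sigma$-field without affecting the hypotheses.

Suppose $a$ is selected, in any way, from a list of $N$ bounded predictable arrays, where $N$ is measurable with respect to the first $\sigma$-field. For each listed array $a'$ and each $\eta>0$, Hoeffding's lemma shows that $\exp(\eta\ip{a'}-2\eta^2\|a'\|^2)$ has conditional mean at most $1$ given that $\sigma$-field. Summing over the list and using Jensen's inequality gives $\eta\,\E\ip a-2\eta^2\,\E\|a\|^2\le\E\log N$. Optimizing $\eta$,
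\begin{equation}\label{eq:select}
\E\ip a\le\sqrt{8\,\E\log N\cdot\E\|a\|^2}.
\end{equation}
We identify a function on $\cX$ with the array of its values at the inputs. In Steps 1--3, $\cH$ is binary.

\emph{Step 1: chaining.} If $m'<d$, then $\ip u\le2mT\le4dT$. We take $m_0\ge2d$, so we may assume $m'\ge d$.

Choose one entry uniformly and independently from each row. These entries are exchangeable and realizable. For each integer $q\ge0$ with $2^qd\le m'$, let $g_q$ be the one-inclusion rule trained on the entries from the first $2^qd$ rows. Then $\E\|g_q-u\|^2\le2^{1-q}mT$.

The training inputs are known to the first $\sigma$-field. By Sauer's lemma, they have at most $(e2^q)^d$ realizable labelings. The labeling determines both $g_q$ and $g_{q-1}$. Hence \eqref{eq:select} gives
\[
\E\ip{g_0}\le C\sqrt{dmT},\qquad\E\ip{g_q-g_{q-1}}\le C\sqrt{(q+1)2^{-q}dmT}.
\]
Let $g$ be the last of the $g_q$. It is trained on more than $m'/2$ entries, so
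\begin{equation}\label{eq:chain}
\E\ip g\le C\sqrt{dmT},\qquad\E\|u-g\|^2\le8dT.
\end{equation}
Since $\ip{u-g}\le2\|u-g\|^2$, the first claim follows for binary classes.

\emph{Step 2: the remainder when $D\ge1$.} Put $\lambda=\log(emT)$. The class induces at most $e^{d\lambda}$ patterns on the panel. For each realizable labeling of the first $m'$ rows, fix a consistent hypothesis, and call these the candidates. Let $f$ be the candidate for the labeling $u$, and let $J$ be the set of rows on which $f$ differs from $u$ somewhere.

By exchangeability, we may regard the rows as uniformly shuffled. Condition on the panel before the shuffle. A pattern that differs from $u$ on at least $s$ rows agrees with $u$ on the first $m'$ rows with probability at most $((m-m')/m)^s\le(2/3)^s$. Thus $\Pr(|J|\ge s)\le e^{d\lambda}(2/3)^s$, and $\E|J|\le Cd\lambda$.

The labeling of the first $m'$ rows determines $f-g$, and $\E\|f-g\|^2\le T\,\E|J|+8dT$. So \eqref{eq:select} gives
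\[
\E\ip{f-g}\le Cd\lambda\sqrt T.
\]

It remains to bound $\ip{u-f}$, to which only rows in $J$ contribute. Apply Theorem~\ref{thm:comp} to the panel formed by the first $j$ rows. Call row $j$ \emph{exceptional} if no expert on its list reproduces its labels. At most $D$ rows of that panel fail in this way. The rows are exchangeable and the code is symmetric, so row $j$ is exceptional with probability at most $D/j$. Exceptional rows therefore contribute at most $2T\sum_{j>m'}D/j\le2DT$ in expectation.

If row $j$ is not exceptional, then on that row $u-f$ is a listed expert minus a candidate. There are at most $N=\exp(C_\cH\lambda^2)$ such differences. They are predictable and take values in $[-1,1]$. By Azuma's inequality and a union bound, with probability at least $1-1/(mT)$ all of them have
\[
\sum_t\xi_{j,t}\,a_t(j)\le\sqrt{8T(\log N+\lambda)}\le C_\cH\lambda\sqrt T.
\]
No row contributes more than $2T$. Hence the non-exceptional rows of $J$ contribute at most $C_\cH\lambda\sqrt T\,\E|J|+2$ in expectation. Altogether,
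\[
\E\ip u\le C\sqrt{dmT}+2DT+C_\cH\lambda^2\sqrt T.
\]
For $m\ge m_0(\cH)$ we have $C_\cH\lambda^2\le\sqrt{\max(m,T)}$ for all $T$. The last term is then at most $\sqrt{mT}+T$, and $T\le DT$.

\emph{Step 3: the remainder when $D=0$.} Now the Littlestone dimension $L$ is finite. Fix an online learner with mistake bound $L$, extended arbitrarily to unrealizable histories. Attach an independent uniform variable in $[0,1]$ to each position $(j,t)$ with $j>m'$. Let $R_q$ be the set of positions whose variable is at most $2^{-q}$.

At each position, let $w_q$ be the learner's prediction after training on the earlier entries $(x,u)$ in $R_q$. Whether the current position lies in $R_q$ is independent of whether this prediction is wrong. Hence $\E\|w_q-u\|^2\le2^qL$.

Given the set of its mistakes in $R_q$, the learner's training labels can be recovered online from the inputs. So $w_q$ belongs to a list of at most $(|R_q|+1)^L$ predictable arrays. The expected logarithm of this size is at most $L\log(1+2^{-q}mT)$. In the same way, $w_{-1}:=u$ belongs to a list of at most $(mT+1)^L$ predictable arrays.

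Let $q^*=\lfloor\log_2T\rfloor$. By \eqref{eq:select},
\[
\sum_{q=0}^{q^*}\E\ip{w_{q-1}-w_q}\le CL\sum_{q=0}^{q^*}\sqrt{2^q\log(e+2^{-q}mT)}\le CL\sqrt{T\log(em)}.
\]
The array $w_{q^*}-g$ comes from a list with $\E\log N\le CL\log(em)$, and $\E\|w_{q^*}-g\|^2\le(L+8d)T$. So it obeys the same bound. Thus $\E\ip{u-g}\le CL\sqrt{T\log(em)}$, which is at most $\sqrt{mT}$ for $m\ge m_0(\cH)$. With \eqref{eq:chain}, this proves the second claim.

\emph{Step 4: real values.} Let $r_t(j)$ be independent and uniform on $\{1/N,2/N,\dots,1\}$. Consider the panel with inputs $(x_t(j),r_t(j))$ and labels $u'_t(j)=\one[u_t(j)\ge r_t(j)]$. It has exchangeable rows and is realizable by a binary class of VC dimension at most $d$. Averaging over $r$ gives $|\E\ip{u'}-\E\ip u|\le2mT/N$. Apply Step 1 and let $N\to\infty$.
\end{proof}

\section{Minimax bounds}

\subsection{From the game to forecasting}

In this subsection, $\ell$ is any loss with values in $[0,1]$ that is convex and $1$-Lipschitz in the prediction. Averaging over window lengths is a known device for one stationary series \cite{HJW}. With several series, independence lets us shift one of them in time while the others stay fixed.

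\begin{lemma}\label{lem:convert}
For every partition $I_1,\dots,I_\kappa$ of $[m]$, some forecaster has excess risk at most $\frac1{mT}\sum_jV(|I_j|,T)+2\theta$ under every law. In particular, $\risk(m,T)\le V(m,T)/(mT)$.
\end{lemma}

\begin{proof}
Take an optimal strategy $A$ for each collection, and predict
\[
\hat y_i=\frac1T\sum_{t=1}^TA_{i,t}\big(W_i,\ Z_{T+2-t}^T(i),\ X_{T+1}(i)\big).
\]
By convexity, the loss of $\hat y_i$ is at most the average loss of the $T$ terms. Fix $h\in\cH$. The loss of the $t$-th term minus the loss of $h$ is a function of $(W_i,Z_{T+2-t}^{T+1}(i))$ with values in $[-1,1]$. Replace its argument by $(W_i,Z_1^t(i))$. On average over $i$ and $t$, this changes the expectation by at most $2\theta$.

After the replacement, the sum over $i\in I_j$ and $t$ is the total loss of $A$ minus that of $h$ on the panel $(Z_1^T(i))_{i\in I_j}$. This is at most $V(|I_j|,T)$. For independent stationary series, take $\kappa=1$ and note that $\theta=0$.
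\end{proof}

\begin{lemma}\label{lem:value}
Both bounds of Proposition~\ref{prop:key} hold, under the same conditions on $\cH$ and $m$, for $V(m,T)$ in place of $\E\ip u$. The first also holds for $m=1$.
\end{lemma}

\begin{proof}
The case $m=1$ is trivial. For $m\ge2$ we use minimax duality, as in \cite{RST}. By the minimax principle, it suffices to treat a finitely supported distribution on pairs of a panel and a hypothesis $h$.

Reorder the rows by an independent uniform permutation $\pi$. Write $(x_t(j),y_t(j))$ for the reordered entries, and put $u_t(j)=h(x_t(j))$. The panel $(x,u)$ is realizable and has exchangeable rows. Let $\cG_{j,t}$ be generated by $\pi$, all earlier entries $(x,y)$, and $x_t(j)$. For $j>m'$, let $\hat y_{j,t}$ minimize $\E[\ell(\cdot,y_t(j))\mid\cG_{j,t}]$ over $[0,1]$.

Define $A_{i,t}$ as the average of $\hat y_{j,t}$ over all permutations that put the original row $i$ in a position $j>m'$. This depends only on the view of $(i,t)$, so $A$ is a strategy. By convexity, its expected total loss exceeds that of $h$ by at most
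\[
\frac m{m-m'}\ \E\sum_{j>m'}\sum_t\big[\ell(\hat y_{j,t},y_t(j))-\ell(u_t(j),y_t(j))\big].
\]

By first-order optimality, we can choose a subgradient $\sigma\in[-1,1]$ of $\ell(\cdot,y_t(j))$ at $\hat y=\hat y_{j,t}$ such that $\bar\sigma=\E[\sigma\mid\cG_{j,t}]$ satisfies $\bar\sigma(\hat y-a)\le0$ for all $a\in[0,1]$. The choice depends only on $\cG_{j,t}$ and $y_t(j)$. With $u=u_t(j)$, the bracket is at most
\[
\sigma(\hat y-u)=\bar\sigma(\hat y-u)+(\sigma-\bar\sigma)\hat y+(\bar\sigma-\sigma)u.
\]
The first term is nonpositive and the second has mean zero. Put $\xi_{j,t}=\bar\sigma-\sigma$ and apply Proposition~\ref{prop:key}, noting that $m/(m-m')\le2$.
\end{proof}

Lemmas~\ref{lem:convert} and~\ref{lem:value} prove the upper bounds in Theorem~\ref{thm:main} and the pseudo-dimension bound in Theorem~\ref{thm:real}. They also prove Proposition~\ref{prop:corr}, since $\sum_j\sqrt{|I_j|}\le\sqrt{\kappa m}$.

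\subsection{Long histories}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:limit}]
If $D=\infty$, always predict $1/2$. Otherwise, on each row run exponential weights over the list from Theorem~\ref{thm:comp}, together with the constant $1/2$. This is a strategy. On each row its loss is within $C_\cH\sqrt T\log(emT)$ of that of every listed expert.

Given any panel and any $h$, apply Theorem~\ref{thm:comp} to the same inputs labeled by $h$. The lists are unchanged, because they depend only on inputs. On all but $\min(m,D)$ rows, a listed expert agrees with $h$. On each remaining row, the constant expert has loss $T/2$. By Lemma~\ref{lem:convert},
\[
\risk(m,T)\le\frac{\min(m,D)}{2m}+C_\cH\frac{\log(emT)}{\sqrt T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the bound $\Gamma_m/m$ in Theorem~\ref{thm:real}]
Fix $\varepsilon>0$ and round all hypotheses down to multiples of $\varepsilon$. If the rounded class attains margins $\gamma_i$, then $\cH$ attains those of the margins $\gamma_i-\varepsilon$ that are positive. So the total margin of the rounded class is at most $\Gamma_m+m\varepsilon$.

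Apply Lemmas~\ref{lem:short}(b) and~\ref{lem:nash} to the rounded class, with $n=m$. For any inputs and any $h\in\cH$, listed experts approximate $h$ uniformly on each row, with errors summing to at most $\Gamma_m+(2m+2)\varepsilon$. Exponential weights on each row and the Lipschitz property give
\[
V(m,T)\le T\big(\Gamma_m+(2m+2)\varepsilon\big)+o(T)\qquad(T\to\infty).
\]
Use Lemma~\ref{lem:convert} and let $\varepsilon\to0$.
\end{proof}

\subsection{Lower bounds}
\label{app:lower}

\paragraph{The bound $\risk(m,T)\ge\Gamma_m/(2m)$.}
Suppose $\cH$ attains margins $\gamma_1,\dots,\gamma_n$ with $n\le m$. Take chains of length $k=2^N-1$, where $N>T$. Draw $a$ uniformly from $\{0,\dots,k\}^n$.

For $i\le n$, run a binary search for $a_i$, with queries $b_1,\dots,b_N$. The answers $\one[b_s\le a_i]$ are the binary digits of $a_i$, and each query depends only on earlier answers. Let series $i$ repeat the $N$ examples $(x_{i,b_s},\one[b_s\le a_i])$ periodically, starting from an independent uniform phase. The other series have a fixed input and independent fair labels. Given $a$, the series are independent and stationary.

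Fix $i\le n$. With probability $1-T/N$, times $1,\dots,T+1$ fall within one pass of the search. On this event, $Y_{T+1}(i)$ is a fair coin given the phases and all observations. So every forecaster has expected loss at least $\frac12(1-T/N)$ on series $i$. The expected loss of $h_a$ there is at most
\[
\tfrac12(1-c_i-\gamma_i)+\tfrac12c_i=\tfrac12(1-\gamma_i).
\]
On the other series, both losses equal $1/2$. Hence for some $a$ the excess risk is at least $\frac1{2m}\sum_{i\le n}(\gamma_i-T/N)$. Let $N\to\infty$ and take the supremum over margins. This completes the proofs of Theorems~\ref{thm:limit} and~\ref{thm:real}.

\paragraph{The i.i.d.\ bound.}
We recall the classical argument. Let all examples be i.i.d., with inputs uniform on a shattered set $\{x_1,\dots,x_d\}$. Let $\Pr(Y=1\mid x_j)=\frac12+\varepsilon\sigma_j$, where the $\sigma_j$ are uniform signs and $\varepsilon=\frac18\min\{1,\sqrt{d/(mT)}\}$. The test inputs carry no information about the signs.

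Changing one sign changes the law of the $mT$ labeled examples by relative entropy at most $11\varepsilon^2mT/d\le11/64$. By Pinsker's inequality, the total variation distance is at most $1/2$. So a prediction at $x_j$ is on average at least $1/4$ away from $\one[\sigma_j=1]$. Its excess loss is $2\varepsilon$ times this distance. Thus $\risk(m,T)\ge\varepsilon/2$.

Together with $\risk(m,T)\ge\min(m,D)/(2m)$, this gives the lower bound in \eqref{eq:all} and completes the proof of Theorem~\ref{thm:main}.

\section{Local, sequence-to-sequence and hybrid models}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
(a) Applying a near-optimal one-series forecaster to every series gives the upper bound $\risk(1,T)$. Conversely, let all series have the same law. The average of the $m$ local rules is a one-series forecaster, and by convexity its excess risk is at most that of the local forecaster. If $D\ge1$, then $\risk(1,T)\ge1/2$ by Theorem~\ref{thm:limit}, and predicting $1/2$ attains this.

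(b) For the upper bound, apply \eqref{eq:all} with history length $1$ to times $T$ and $T+1$. For the lower bound, use the i.i.d.\ construction with $m$ labeled examples.

(c) Let all inputs equal a point at which $\cH$ takes both values. Let each series alternate between the labels $0$ and $1$, with independent uniform phases. Every hypothesis has risk $1/2$. For odd $T$, the pooled minimizer predicts a majority value of the $Y_T(i)$, while $Y_{T+1}(i)=1-Y_T(i)$. Its excess risk is $\E|\sum_{i\le m}\sigma_i|/(2m)$, where the $\sigma_i$ are independent uniform signs. By Khintchine's inequality, this is at least $1/\sqrt{8m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
The case $m=1$ is trivial. Since $\cX$ is countable, we may replace $\cH$ by a countable subclass with the same patterns on all finite sets. Let $p_t(i)=\E[Y_t(i)\mid Z_1^{t-1}(i),X_t(i)]$, and define
\[
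S_i(h)=\sum_{t=1}^T\big(p_t(i)-Y_t(i)\big)\big(1-2h(X_t(i))\big),\qquad\Phi=\sup_{h\in\cH}\sum_{i=1}^mS_i(h).
\]
Since $\ell(a,y)=y+a(1-2y)$ for binary $y$, every $h$ satisfies
\[
\cL_{T+1}(h)-\widehat\cL(h)\le\Delta+\frac\Phi{mT}.
\]

Let $u$ be the array of values of a maximizing hypothesis, and put $\xi=2(Y-p)$. The terms $p-Y$ have mean zero, so $\E\Phi=\E\sum_{i,t}\xi_{i,t}u_t(i)$.

Reorder the series, together with $u$ and $\xi$, by an independent uniform permutation. Let $\cG_{j,t}$ be generated by the permutation, all earlier observations, and the current input. Because the series are independent, the $\xi_{j,t}$ are martingale differences for this filtration. By exchangeability, $\E\Phi=\frac m{m-m'}\E\ip u$. Proposition~\ref{prop:key} now gives $\E\Phi\le C(\sqrt{dmT}+dT)$, with $DT$ in place of $dT$ when $m\ge m_0(\cH)$.

The processes $S_i$ are independent and centered, with $|S_i(h)|\le T$. Orthogonality of martingale increments gives $\operatorname{Var}S_i(h)\le T$. By Talagrand's inequality, with probability at least $1-\delta$,
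\[
\Phi\le2\,\E\Phi+C\sqrt{mT\log(1/\delta)}+CT\log(1/\delta).
\]
Dividing by $mT$ completes the proof.
\end{proof}

\end{document}
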